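\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sT}{{\sf T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}

\title{No Choice of Losses Lets Layer-Wise Training Learn\\
All Staircase-Free Multi-Index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Layer-wise gradient descent learns a Gaussian multi-index model $f(x)=g(Ux)$ from $\widetilde O(d)$ samples when the loss, viewed as a transformation of the label, yields a non-degenerate second-moment matrix. Zhang, Wang, Fu and Lee, who proved this, state that such a transformation exists for every polynomial link without a generative staircase. We show that it need not exist, and that training with more losses does not repair the method. For every $\eps>0$ we construct a staircase-free polynomial in $13$ variables whose whole hidden subspace is revealed by two losses. Yet a two-layer network that pools the neurons of any fixed number of runs, made with linearly independent transformations or on fresh samples, explains at most an $\eps$ fraction of its variance. The reason is that the neurons are confined to a quadric cone. We also give explicit staircase-free polynomials in $r$ variables for which every loss gives rank at most $7$ and $r-6$ losses are needed just to span the subspace, whereas $r-1$ transformations always suffice. The first example comes from a realization theorem: after adding seven variables, every linear space of symmetric matrices occurs as a block of the label-weighted second moments of a polynomial.
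\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A neural network can outperform a fixed kernel because training moves its first layer toward the few directions on which the labels depend. The standard model for this effect has Gaussian inputs $x\in\R^d$ and labels $y=g(Ux)$, where $U$ has a constant number $r$ of orthonormal rows.

Zhang, Wang, Fu and Lee \cite{ZWFL} showed that a two-layer network trained layer by layer learns such a model from $\widetilde O(d)$ samples. Near a small initialization each neuron runs a power iteration on the empirical version of $\E[h(y)xx^\sT]$, where $h(y)=\partial_t\ell(0,y)$ is determined by the loss $\ell$. Their theorem assumes that the population matrix has rank $r$. They present this as essentially the absence of a generative staircase, and state that every polynomial without a staircase admits a suitable $h$ \cite[Sections 1.1 and 2.1]{ZWFL}.

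The two conditions have their quantifiers in different orders. Having no staircase means that each hidden direction is seen by some transformation. The theorem needs one transformation that sees them all. Even if none exists, one might hope to train with several losses and pool the neurons. This leads to the following question.
\begin{center}
\emph{With a free choice of losses, does layer-wise training learn\\
every polynomial multi-index model that has no generative staircase?}
\end{center}

\subsection{Main contributions}

The answer is no. The theorem of \cite{ZWFL} is unaffected, but its rank assumption cannot be weakened to the absence of a staircase.

Theorem \ref{thm:main} gives a staircase-free polynomial in $13$ variables on which the method does almost no better than predicting zero. The target is easy, since two spectral matrices recover its hidden subspace. The lower bound nevertheless holds for any fixed number of losses, for sample sizes far above $d$, for widths up to $d^{0.99}$, and for a second layer chosen with knowledge of the target. For population features it holds even when each neuron has its own loss.

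Theorem \ref{thm:rank} shows how badly the rank assumption itself can fail. For every $r\ge8$ there is an explicit staircase-free polynomial for which no loss gives rank above $7$. The worst-case number of transformations needed to span the hidden subspace lies between $r-6$ and $r-1$.

Theorem \ref{thm:real} explains why such examples exist. The matrices $\E[h(y)(zz^\sT-I)]$, with $z=Ux$, form a linear space as $h$ varies. Outside seven coordinates, this space can be prescribed arbitrarily by a noiseless polynomial link.

\subsection{Related works}

\paragraph{Learning multi-index models.}
Chen and Meka \cite{CM} showed that keeping only the large labels of a polynomial reveals at least one relevant direction. They left open whether the resulting matrix has rank $r$ \cite[Section 2.1]{CM}, and found the directions one at a time instead. Theorem \ref{thm:rank} answers their question negatively for every filter, even without a staircase. Staircases were studied by Troiani et al.\ \cite{TDD} and organized into the leap decomposition by Damian, Lee and Bruna \cite{DLB}. The latter caution that one transformation may not reach the whole subspace, and their estimator combines infinitely many through a kernel. It recovers the hidden subspace in Theorems \ref{thm:main} and \ref{thm:rank} from $O(d)$ samples, to any fixed accuracy. Weak-recovery thresholds for scalar and matrix-valued transformations are studied in \cite{KZM,DDM,KMP}. In sufficient dimension reduction, Portier and Delyon \cite{PD} give conditions under which transformed responses cover the central subspace.

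\paragraph{Feature learning in neural networks.}
A full-rank condition first enters layer-wise training in \cite{DLS}, for the square loss. For single-index models, near-linear and linear sample sizes are obtained in \cite{LOSW,KJW}. Montanari and Wang \cite{MW} locate a spectral transition for weak recovery along the gradient descent trajectory. It is easy to make the rank condition fail for one fixed loss, as \cite{ZWFL} point out. We know of no earlier staircase-free polynomial for which it fails for all losses, and of no earlier lower bound for this method that persists when the losses together reveal the whole subspace.

\paragraph{Ideas used here.}
Our singular matrix spaces are compression spaces in the sense of Eisenbud and Harris \cite{EH}. The fact that ridge functions with directions on an algebraic cone satisfy a differential equation is classical; see Lin and Pinkus \cite{LP}. Lemma \ref{lem:odd} concerns the determinant of a $2\times2$ GUE matrix. It is closely related to the observation of Edelman and La Croix \cite{EL} that such determinants simplify once their sign is discarded. Lemma \ref{lem:tail} is a form of the large-label argument of \cite{CM}.

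\subsection{Notations}

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the operator norm of a matrix and the $L^2$ norm of a random variable. We write $A\oplus C$ for a block-diagonal matrix and $A^+$ for the pseudo-inverse. Limits are taken as $d\to\infty$, and ``with high probability'' means with probability $1-o(1)$. The symbols $O_P,o_P$ denote bounds in probability. Constants may depend on the link, the activation and the losses. A \emph{ridge function with direction $w$} is a square-integrable function of $\ip wx$.

\section{Problem setup}

Let $x\sim N(0,I_d)$, $z=Ux\in\R^r$ and $y=f^*(x)=g(z)$, where $UU^\sT=I_r$ and $g$ is a polynomial.

\begin{definition}
The \emph{moment space} of $g$ is
\[
\cM(g)=\{\Sigma_h:\ \E h(y)^2<\infty\},\qquad \Sigma_h=\E\big[h(y)(zz^\sT-I_r)\big].
\]
An even polynomial $g$ is \emph{staircase-free} if the ranges of the matrices in $\cM(g)$ span $\R^r$.
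\end{definition}

Evenness gives $\E[z\mid y]=0$. A vector is orthogonal to all the ranges exactly when it is almost surely in the kernel of $\E[zz^\sT-I\mid y]$. So staircase-free means that the leap decomposition of \cite{DLB} has a single step, of order two. Since $\cM(g)$ is finite-dimensional, it does not change if $h$ is restricted to a dense subspace of $L^2$, such as the bounded functions.

\begin{assumption}\label{as:reg}
The activation $\sigma\in C^3$ has $\sigma'(0)=0$, $\sigma''(0)=1$ and bounded $\sigma'''$. The losses $\ell_1,\dots,\ell_J\in C^2$ have bounded $\partial_t^2\ell_j(t,y)$, and $h_j(y):=\partial_t\ell_j(0,y)$ satisfies $|h_j(y)|\le C(1+|y|)$. Neither $J$ nor these functions depend on $d$.
\end{assumption}

\begin{assumption}\label{as:data}
Each loss is assigned to one of several independent datasets, each of $n$ i.i.d.\ samples. The functions $h_j(y)$ assigned to any one dataset are linearly independent in $L^2$.
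\end{assumption}

\begin{assumption}\label{as:scale}
The number of first-stage steps is $1\le T=o(\log d)$, the total width is $m\le d^{0.99}$, $n/d\to\infty$ and $\log n=o(d)$. If some $h_j$ is unbounded, then also $n\ge d(\log d)^{1+\deg g}$.
\end{assumption}

\subsection{Discussion of assumptions}

Assumption \ref{as:reg} includes all activations and losses allowed by the assumptions of \cite{ZWFL}. It requires neither convexity nor centering. When $J=1$, or when every loss has its own dataset, Assumption \ref{as:data} only excludes $h_j(y)=0$. Assumption \ref{as:scale} includes the parameters recommended in \cite{ZWFL}, namely $T\asymp\sqrt{\log d}$, $n=d\,e^{\Theta(\sqrt{\log d})}$ and $m=d^{o(1)}$.

\subsection{Training algorithm}

We run the first stage of \cite[Algorithm 1]{ZWFL} once for each loss. Run $j$ trains a network $\sum_i a_i^{(0)}\sigma(\ip{w_i}x)$ on its empirical loss $\widehat L_j$. The neurons come in pairs with opposite signs $a_i^{(0)}=\pm1$ and a common initial weight. That weight is uniform on the sphere of radius $\eps_0$, independently of the data and of all other pairs. For $t=1,\dots,T$,
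\begin{equation}\label{eq:gd}
w_i^{(t)}=(1-\eta\beta)w_i^{(t-1)}-\eta_t\nabla_{w_i}\widehat L_j(W^{(t-1)}),
\qquad
\eta_t=\begin{cases}\eta&t<T,\\ \eta/\eps_0&t=T.\end{cases}
\end{equation}
The learning rate $\eta>0$ and the weight decay $\beta$ are arbitrary. We then pool the $m$ neurons of all runs into
\begin{equation}\label{eq:net}
f(x)=\sum_{i=1}^m a_i\,\sigma\big(\ip{w_i^{(T)}}x+b_i\big),\qquad |b_i|\le3 .
\end{equation}
The parameters $a,b$ may be chosen by any procedure. The algorithm of \cite{ZWFL} is a special case with $J=1$.

\section{Main results}

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$ there are a staircase-free polynomial $g$ on $\R^{13}$, with mean $0$ and variance $1$, and a constant $c_0>0$, with the following properties.
\begin{enumerate}
\item[(a)] There are two convex losses whose matrices $\Sigma_{h_1},\Sigma_{h_2}$ have ranges spanning $\R^{13}$.
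\item[(b)] Let $f$ be a finite sum of ridge functions of $z$, each with direction in the range of some member of $\cM(g)$. Then $\E(f-g)^2\ge1-\eps$.
\item[(c)] Let Assumptions \ref{as:reg}--\ref{as:scale} hold. Put $\Lambda=(1+|1-\eta\beta|+\eta)^T$, and let $B\ge1$ satisfy
\begin{equation}\label{eq:small}
B\,\eps_0\,\Lambda^4\le d^{-8/5}.
\end{equation}
With high probability, every network \eqref{eq:net} with $\|a\|_1\le B$ satisfies
\[
\E_x(f-f^*)^2\ge1-\eps\qquad\text{and}\qquad \E_x|f-f^*|\ge c_0 .
\]
\end{enumerate}
\end{theorem}

The polynomial and both error bounds are fixed before the losses and their number are chosen. By Jensen's inequality, the $L^1$ bound also keeps the Huber and pseudo-Huber risks away from zero.

Condition \eqref{eq:small} says that the initialization is small. The choices in \cite{ZWFL} satisfy $\eta\beta=1$, $\eta\le d^{1/(2T)}$ and $\eps_0=O(1/(m\sqrt n\,d^{7/2}))$. Then $\Lambda\le d^{1/2+o(1)}$, and we may take $B=mn^{1/3}$. For comparison, at their recommended width their proof uses outer weights of norm $d^{o(1)}$.

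The next result concerns the rank alone.

\begin{theorem}\label{thm:rank}
Let $r\ge8$, let $z=(s_0,\dots,s_{r-6},\zeta,v)$ with $\zeta\in\R^2$ and $v\in\R^3$, and put $\tau=\zeta_1\zeta_2(\zeta_1^2-\zeta_2^2)$. The polynomial
\begin{equation}\label{eq:explicit}
g(z)=\tau\bigg[\Big(s_0+\sum_{l=1}^{r-6}\tau^{2l-1}s_l\Big)^2-\Big(1+\sum_{l=1}^{r-6}\tau^{4l-2}\Big)\|v\|^2\bigg]
\end{equation}
is staircase-free. Every matrix in $\cM(g)$ has rank at most $7$, and at least $r-6$ of them are needed for their ranges to span $\R^r$. For any staircase-free polynomial in $r\ge2$ variables, $r-1$ matrices suffice.
\end{theorem}

Theorem \ref{thm:main} is derived from the following general construction.

\begin{theorem}\label{thm:real}
For every linear space $\cL$ of symmetric $k\times k$ matrices there is an even polynomial $g$ on $\R^{k+7}$ such that
\begin{equation}\label{eq:real}
\cM(g)=\big\{A\oplus(-\tfrac12\tr A)I_2\oplus C:\ A\in\cL,\ C\in\cC\big\},
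\end{equation}
where $\cC$ is a space of diagonal $5\times5$ matrices containing a positive definite one. In particular, $g$ is staircase-free if the members of $\cL$ have no common kernel and are not all traceless.
\end{theorem}

\section{Outline of the proof}

\subsection{Neurons can span the subspace and still lie on a cone}

Consider the following space of matrices on $\R^6$:
\begin{equation}\label{eq:segre}
\cL=\left\{\begin{pmatrix}t_0I_2&t_1I_2&t_2I_2\\ t_1I_2&0&0\\ t_2I_2&0&0\end{pmatrix}:\ t\in\R^3\right\}.
\end{equation}
The ranges of two of its members span $\R^6$. However, for a vector $w$ in the range of any one member, $(w_3,w_4)$ and $(w_5,w_6)$ are parallel. Every such $w$ is therefore a zero of
\[
P(w)=w_3w_6-w_4w_5 .
\]
A two-layer network with these weights solves $(\partial_3\partial_6-\partial_4\partial_5)f=0$, whatever its activation and second layer. A function that oscillates rapidly in directions where $P\ne0$ is almost orthogonal to all solutions. We need such a function that is a polynomial and has moment space modeled on \eqref{eq:segre}.

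\subsection{A polynomial can have a prescribed moment space}

Let $u\sim N(0,1)$ and $v\sim N(0,I_3)$ be independent, and put $Q=u^2-\|v\|^2$. The starting point is that $u^2-1$ is uncorrelated with every even function of $Q$. This uses that $v$ has exactly three coordinates.

Now let an independent Gaussian vector $\zeta\in\R^2$ select a unit vector $\nu(\zeta)$ and a signed amplitude $\lambda(\zeta)$. Take $u=\ip\nu s$ with $s$ Gaussian, and $y=\lambda\,\Phi(Q)$ with $\Phi$ an odd polynomial. For every $h$, the $s$-block of $\Sigma_h$ is then $\E[\kappa(\lambda)\nu\nu^\sT]$ for an \emph{odd} function $\kappa$. Only the part of $\E[\nu\nu^\sT\mid\lambda]$ that is odd in $\lambda$ survives. This part is not constrained to be positive semidefinite, and we can make it trace out any linear space. The choice of $\Phi$ remains free, and we use it to supply the oscillation.

\subsection{Comparison with the existing approaches}

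With finitely many samples the neurons are only close to the cone. The perturbation bounds of \cite{ZWFL} do not suffice for a lower bound, because large outer weights could amplify small deviations. Query lower bounds for PCA such as \cite{SER} show that the iterates have small overlap with a planted subspace, which is not the situation here.

We show instead that each deviation inside the hidden subspace comes with a much larger noise component outside it, and that these noise components are robustly linearly independent. A perturbation of $U$ of norm $o(1)$ can therefore absorb all the deviations at once. In the perturbed coordinates the linearized neurons lie \emph{exactly} on the cone. The bound $B$ on the outer weights is needed only to pass from the linearized dynamics to \eqref{eq:gd}.

\section{Further discussions}

\paragraph{When one transformation gives full rank.}
It suffices that $\E[\ip\xi z^2\mid y]$ be non-constant for every $\xi\ne0$, a coverage condition of the kind used in \cite{PD}. Indeed, let $A\in\cM(g)$ have maximal rank and suppose $A\xi=0$ with $\xi\neq0$. Some $A'\in\cM(g)$ has $\xi^\sT A'\xi\ne0$. For small $t\ne0$, the form $A+tA'$ is then non-degenerate on $\range A+\R\xi$, a contradiction. The absence of a staircase gives only $A'\xi\ne0$.

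\paragraph{What many transformations can reach.}
Let $\mathcal V$ be the union of the ranges of the members of $\cM(g)$. The duality of \cite{LP} gives a dichotomy. Suppose some form $P$ vanishes on $\mathcal V$ and has $P(\nabla)g\ne0$. Then $P(z-\nabla)P(\nabla)g$ is correlated with $g$ and orthogonal to every ridge function with direction in $\mathcal V$, so $g$ cannot be approximated by their sums. If there is no such form, the identity $P(\nabla)\ip wz^q=q!\,P(w)$, for $P$ of degree $q$, shows that $g$ is a finite sum of these ridge functions. The absence of a staircase says only that no nonzero \emph{linear} form vanishes on $\mathcal V$. Theorem \ref{thm:main} shows that obstructions of higher degree occur.

\paragraph{Scope.}
Our examples have large constant degree. They are necessarily non-generic, since $h(y)=y$ already gives full rank for a generic polynomial of degree at least two. The lower bound concerns the small-initialization regime of \cite{ZWFL}. It does not cover joint training of both layers, or methods that mix neurons from different runs before the activation is applied. Part (c) also leaves open the case of linearly dependent transformations on a shared dataset.

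\section{Conclusions}

The absence of a generative staircase lets label-weighted second moments identify the hidden subspace. It does not let layer-wise training fit the target, however the loss is chosen. What matters for that method is the union of the ranges in the moment space, which can be a proper cone even when it spans the subspace. It would be interesting to determine the smallest degree at which this happens, and whether interactions between neurons always remove the obstruction without increasing the sample size.

\clearpage
\appendix
\begin{center}\LARGE\textbf{Appendix}\end{center}

The standard facts (F1)--(F5) used below are stated in Appendix \ref{app:facts}.

\section{Proofs of Theorems \ref{thm:rank} and \ref{thm:real}: Constructing the links}

Both theorems follow from one lemma, proved in Appendix \ref{app:support}.

\begin{lemma}\label{lem:link}
Write $z=(s,\zeta,v)\in\R^k\times\R^2\times\R^3$. Let $\lambda$ be a nonzero polynomial with
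\[
\lambda(-\zeta_2,\zeta_1)=\lambda(\zeta),\qquad \lambda(\zeta_1,-\zeta_2)=-\lambda(\zeta).
\]
Let $\nu(\zeta)=\nu(-\zeta)$ be a measurable unit vector in $\R^k$, and let $\Phi\ne0$ be an odd polynomial. Put
\[
y=g(z)=\lambda(\zeta)\,\Phi\big(\ip{\nu(\zeta)}s^2-\|v\|^2\big).
\]
Then $g$ is even, $y$ has a symmetric law, and $\E[zz^\sT\mid y]\succ0$ almost surely. Moreover $\cM(g)=\{A\oplus C:A\in\cA,\ C\in\cC\}$, where $\cC$ is as in Theorem \ref{thm:real} and, for some $j_0$,
\begin{equation}\label{eq:sandwich}
\spn\big\{\E[\lambda^{2j+1}\nu\nu^\sT]:j\ge j_0\big\}\subseteq\cA\subseteq
\big\{\E[\kappa(\lambda)\nu\nu^\sT]:\kappa\text{ odd and bounded}\big\}.
\end{equation}
\end{lemma}

\subsection{Proof of Theorem \ref{thm:rank}}

Let $k=r-5$ and $\alpha(\tau)=(1,\tau,\tau^3,\dots,\tau^{2k-3})\in\R^k$. The polynomial \eqref{eq:explicit} is the case
\[
\nu=\alpha/\|\alpha\|,\qquad\lambda=\tau\|\alpha\|^2,\qquad\Phi(t)=t
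\]
of Lemma \ref{lem:link}. The variable $\tau$ is symmetric, $\|\alpha\|^2$ is even in $\tau$, and $\lambda$ is odd in $\tau$. Hence only the entries of $\alpha\alpha^\sT$ that are odd in $\tau$ contribute to $\E[\kappa(\lambda)\nu\nu^\sT]$. With $e_0$ the first basis vector, this gives
\[
\cA\subseteq\{e_0\xi^\sT+\xi e_0^\sT:\ \xi\perp e_0\}.
\]
Equality holds. Otherwise a nonzero linear functional of $\xi$ vanishes on $\cA$. By \eqref{eq:sandwich} there is then an odd polynomial $p\ne0$ with
\[
0=\E\big[\lambda^{2j+1}p(\tau)/\|\alpha\|^2\big]=\E\big[\tau p(\tau)\lambda^{2j}\big]\qquad(j\ge j_0).
\]
Since $\tau p(\tau)$ has a constant nonzero sign for large $|\tau|$, this contradicts Lemma \ref{lem:tail} below, applied to the variable $\tau$.

So $g$ is staircase-free, and every rank is at most $2+5$. The ranges of $J$ members of $\cA$ lie in $\spn(e_0,\xi_1,\dots,\xi_J)$, so spanning requires $J\ge k-1=r-6$.

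Finally, let $g$ be any staircase-free polynomial with $r\ge2$. Some member of $\cM(g)$ has rank at least two, because the sum of two symmetric rank-one matrices with different ranges has rank two. Start from it, and add matrices that each enlarge the span. At most $r-1$ are used.\qed

\subsection{Proof of Theorem \ref{thm:real}}\label{app:real}

Let $A_1,\dots,A_L$ span $\cL$, and put $A(t)=\sum_lt^{2l-1}A_l$. Write $\zeta=\|\zeta\|(\cos\theta,\sin\theta)$, and define
\[
\phi=8\theta \bmod 2\pi,\qquad \tau=\sin((2k+1)\phi),\qquad e(\phi)=\sqrt2\,(\cos\phi,\cos2\phi,\dots,\cos k\phi).
\]
Put $\nu_1=\delta(I+A(\tau))e(\phi)$, with $\delta>0$ so small that $\|\nu_1\|<1$ everywhere. By (F1) there is a complex polynomial $F$ with $|F(e^{i\phi})|^2=1-\|\nu_1\|^2$. Put
\[
\nu_2=e^{2i\theta}F(e^{i\phi})\in\mathbb C=\R^2,\qquad \nu=(\nu_1,\nu_2)\in\R^{k+2}.
\]
Then $\nu$ is a unit vector. Its entries are trigonometric polynomials in $\theta$ with even frequencies only.

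Fix any odd polynomial $\Phi\ne0$. For $s\in\R^{k+2}$ and a large even integer $N$, define
\begin{equation}\label{eq:link}
g(s,\zeta,v)=\|\zeta\|^N\,\tau\,\Phi\big(\ip\nu s^2-\|v\|^2\big).
\end{equation}
This is a polynomial, because $\|\zeta\|^Ne^{\pm2ij\theta}=\|\zeta\|^{N-2j}(\zeta_1\pm i\zeta_2)^{2j}$ is one whenever $0\le2j\le N$. Lemma \ref{lem:link} applies, with $k+2$ in place of $k$ and $\lambda=\|\zeta\|^N\tau$.

We compute $\E[\nu\nu^\sT\mid\tau]$. The shift $\theta\mapsto\theta+\pi/4$ fixes $\phi$ and $\nu_1$, and turns $\nu_2$ by a right angle. Hence
\[
\E[\nu_1\nu_2^\sT\mid\phi]=0,\qquad \E[\nu_2\nu_2^\sT\mid\phi]=\tfrac12(1-\|\nu_1\|^2)I_2 .
\]
Shifts of $\phi$ by multiples of $2\pi/(2k+1)$ fix $\tau$. Averaging over them removes the frequencies $1,\dots,2k$, so $\E[ee^\sT\mid\tau]=I_k$. Therefore $\E[\nu_1\nu_1^\sT\mid\tau]=\delta^2(I+A(\tau))^2$. Since $A(t)$ is odd, the part of $\E[\nu\nu^\sT\mid\tau]$ that is odd in $\tau$ equals
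\[
2\delta^2\Big(A(\tau)\oplus\big(-\tfrac12\tr A(\tau)\big)I_2\Big).
\]

The variable $\tau$ is symmetric and $\|\zeta\|$ is independent of $\theta$. So \eqref{eq:sandwich} shows that every member of $\cA$ has the form $A\oplus(-\frac12\tr A)I_2$ with $A\in\cL$. It also shows that $A=\E[\tau^{2j+1}A(\tau)]$ occurs for every $j\ge j_0$.

These matrices span $\cL$. Indeed, suppose a linear functional vanishes on all of them, and let $p(t)$ be its value on $A(t)$. Then $p$ is an odd polynomial with $\E[\tau^{2j+1}p(\tau)]=0$ for $j\ge j_0$. Taking a linear combination gives $\E[\tau^{2j_0}p(\tau)^2]=0$. So $p=0$, and the functional vanishes on every $A_l$. This proves \eqref{eq:real}, for every choice of $\Phi$.\qed

\subsection{Proof of supporting lemmas}\label{app:support}

\begin{lemma}\label{lem:odd}
Let $u\sim N(0,1)$ and $v\sim N(0,I_3)$ be independent, and put $Q=u^2-\|v\|^2$. For measurable $F$ of polynomial growth,
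\[
\E[(u^2-1)F(-Q)]=-\E[(u^2-1)F(Q)].
\]
If $F$ is a polynomial, then $\E[(u^2-1)F(Q)]=2\,\E F'(\widetilde Q)$, where $\widetilde Q$ is the difference of two independent $\chi^2_3$ variables.
\end{lemma}

\begin{proof}
For $|\operatorname{Re}t|<1/2$,
\[
\E[(u^2-1)e^{tQ}]=\big[(1-2t)^{-3/2}-(1-2t)^{-1/2}\big](1+2t)^{-3/2}
=\frac{2t}{(1-4t^2)^{3/2}}=2t\,\E e^{t\widetilde Q}.
\]
This is odd in $t$. By uniqueness of Fourier transforms, the signed measure $S\mapsto\E[(u^2-1)\mathbf 1\{Q\in S\}]$ is odd. The second claim follows by comparing Taylor coefficients.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $X$ be a random vector with full support and finite moments. Let $F$ be a non-constant polynomial, and let $H$ be a polynomial that is positive outside a compact set. Then $\E[H(X)F(X)^{2j}]>0$ for all large $j$.
\end{lemma}

\begin{proof}
Let $K$ bound $|F|$ on the compact set. That set contributes at least $-CK^{2j}$. Elsewhere the integrand is non-negative, and the non-empty open set $\{|F|>K+1\}$ contributes at least $c(K+1)^{2j}$ with $c>0$.
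\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:link}]
The function $g$ is even in each of $s,\zeta,v$ separately, so $\E[zz^\sT\mid y]$ is block diagonal. Put $u=\ip\nu s$ and $Q=u^2-\|v\|^2$. Then $\zeta,u,v$ are independent, $u\sim N(0,1)$, and
\begin{equation}\label{eq:cond}
\E[ss^\sT\mid\zeta,u,v]=I+(u^2-1)\nu\nu^\sT\succeq\min(u^2,1)I .
\end{equation}
As a function of $(\zeta,u,v)$, the label $y=\lambda(\zeta)\Phi(Q)$ is invariant under a quarter turn of $\zeta$ and under rotations of $v$. The other two blocks are therefore $\frac12\E[\|\zeta\|^2\mid y]I_2$ and $\frac13\E[\|v\|^2\mid y]I_3$. All three blocks are positive definite.

Reflecting $\zeta$, with $u$ and $v$ fixed, reverses the sign of $y$. So $y$ is symmetric, and the last two blocks of $\Sigma_h$ vanish for odd $h$. For $h$ of polynomial growth, \eqref{eq:cond} shows that the first block is
\[
\E[\kappa_h(\lambda)\nu\nu^\sT],\qquad \kappa_h(t)=\E\big[(u^2-1)h(t\Phi(Q))\big].
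\]
By Lemma \ref{lem:odd} and the oddness of $\Phi$, the function $\kappa_h$ is always odd, and it vanishes when $h$ is even. Splitting $h$ into odd and even parts gives the stated form of $\cM(g)$. Bounded $h$ give the second inclusion in \eqref{eq:sandwich}.

For $h(y)=y^{2j+1}$, Lemma \ref{lem:odd} gives
\[
\kappa_h(t)=2(2j+1)\,\E\big[\Phi'(\widetilde Q)\Phi(\widetilde Q)^{2j}\big]\,t^{2j+1}.
\]
The polynomial $\Phi'$ is nonzero and has even degree. By Lemma \ref{lem:tail} the coefficient is nonzero for large $j$, which proves the first inclusion.

For $h(y)=y^{2j}$, the traces of the last two blocks are
\[
\E\big[(\|\zeta\|^2-2)\lambda^{2j}\big]\,\E\big[\Phi(Q)^{2j}\big]
\quad\text{and}\quad
\E\big[\lambda^{2j}\big]\,\E\big[(u^2+\|v\|^2-4)\Phi(Q)^{2j}\big].
\]
In the second we added $\E[(u^2-1)\Phi(Q)^{2j}]=0$ to the last factor. Both are positive for large $j$ by Lemma \ref{lem:tail}. So $\cC$ contains a positive definite matrix.
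\end{proof}

\section{Proof of Theorem \ref{thm:main}}

\subsection{Proof roadmap}

Let $g$ be the link \eqref{eq:link} for the space \eqref{eq:segre}, rescaled so that $\|g\|=1$. Rescaling does not change $\cM(g)$, and $\E g=0$ by symmetry. On $\R^{13}$, put
\[
P(w)=w_3w_6-w_4w_5,\qquad P^*=(z_3-\partial_3)(z_6-\partial_6)-(z_4-\partial_4)(z_5-\partial_5).
\]
By \eqref{eq:real} and \eqref{eq:segre},
\begin{equation}\label{eq:cone}
P(w)=0\qquad\text{whenever }w\in\range\Sigma_h\text{ for some }h.
\end{equation}
The first two lemmas choose $\Phi$ and separate the target from networks on this cone.

\begin{lemma}\label{lem:cert}
One can choose $\Phi$ and $N$ so that $\|g-P^*\psi\|\le\eps/8$ for some $\psi\in C_c^\infty(\R^{13})$.
\end{lemma}

\begin{lemma}\label{lem:sep}
For this choice there are $\delta_0,c_0>0$, independent of $d$, with the following property. Let $\|U'-U\|\le\delta_0$, and let $f$ be a finite sum of ridge functions whose directions satisfy $P(U'w)=0$. Then $\|f-f^*\|\ge1-\eps/3$ and $\E|f-f^*|\ge2c_0$.
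\end{lemma}

The other two lemmas concern training. Let $\widehat\Sigma_j=\frac1n\sum_\mu h_j(y_\mu)x_\mu x_\mu^\sT$, where the sum is over the dataset of run $j$. Put
\[
V_j=\range\Sigma_{h_j},\qquad
\cK_j=\spn\big\{\widehat\Sigma_j^{\,t}w_i^{(0)}:\ 0\le t\le T,\ i\text{ in run }j\big\}.
\]

\begin{lemma}\label{lem:straight}
Let $g$ be any polynomial with $\E[zz^\sT\mid y]\succ0$ almost surely. Under Assumptions \ref{as:reg}--\ref{as:scale} there is a random matrix $U'$ with $\|U'-U\|=o_P(1)$ such that, with high probability, $U'\cK_j\subseteq V_j$ for all $j$.
\end{lemma}

\begin{lemma}\label{lem:lin}
Under the hypotheses of Theorem \ref{thm:main}(c), the following holds with high probability. There are vectors $\bar w_i$, with $\bar w_i\in\cK_j$ for $i$ in run $j$, such that replacing every $w_i^{(T)}$ by $\bar w_i$ changes \eqref{eq:net} by $o(1)$ in $L^2$. The bound is uniform over $\|a\|_1\le B$ and $|b_i|\le3$.
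\end{lemma}

\subsection{Proof of Theorem \ref{thm:main}}

By Theorem \ref{thm:real}, $g$ is staircase-free.

For (a), take $t=(1,1,0)$ and $t=(1,0,1)$ in \eqref{eq:segre}, and $C\succ0$ in \eqref{eq:real}. The two ranges span $\R^{13}$. Spanning is the non-vanishing of some minor, so it holds for a dense set of pairs in $\cM(g)^2$. It remains to see that convex losses give an open subset of $\cM(g)$. Let $h_0(y)=-y/\sqrt{1+y^2}$, and let $h$ lie in a finite-dimensional space of mean-zero functions in $C_c^\infty(\R\setminus\{0\})$. Since $y$ has no atom, we can choose this space so that $h\mapsto\Sigma_h$ is onto $\cM(g)$. For small $h$, the loss
\[
\ell(t,y)=\big(1+h(y)/h_0(y)\big)\big(\sqrt{1+(t-y)^2}-1\big)
\]
is smooth, non-negative and convex in $t$. Its transformation is $h_0+h$, which is bounded and centered.

Part (b) is Lemma \ref{lem:sep} with $U'=U$, together with \eqref{eq:cone}.

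For (c), take $U'$ from Lemma \ref{lem:straight}, which applies by Lemma \ref{lem:link}, and take $\bar w_i$ from Lemma \ref{lem:lin}. By \eqref{eq:cone}, $P(U'\bar w_i)=0$ for all $i$. So Lemma \ref{lem:sep} applies to every network with the weights $\bar w_i$. Lemma \ref{lem:lin} then gives $\|f-f^*\|\ge1-\eps/2$ and $\E|f-f^*|\ge c_0$ for large $d$.\qed

\subsection{Events of high probability}\label{app:events}

By rotation invariance we take $U=[I_r\ \ 0]$, and identify $\R^r$ with the first $r$ coordinates. Fix a run and drop its index $j$. Write its data matrix as $[Z\ \ G]$, where $Z$ is $n\times r$. The block $G$ is $n\times d'$ with $d'=d-r$, and is standard Gaussian and independent of $Z$. Put $D=\operatorname{diag}(h(y_\mu))$.

There are constants $c_1,C>0$ such that, with high probability,
\begin{equation}\label{eq:D}
\begin{gathered}
\|D\|_F^2\le Cn,\qquad \big|\tr D/n-\E h\big|\le\sqrt{d/n},\\
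\#\{\mu:|D_{\mu\mu}|\ge c_1\}\ge c_1n,\qquad \|D\|\le\sqrt{n/d}.
\end{gathered}
\end{equation}
The first three bounds follow from Chebyshev's inequality and $h(y)\not\equiv0$. The last follows from Assumption \ref{as:scale}, since $\max_\mu|y_\mu|=O_P((\log n)^{\deg g/2})$.

Define $M$ and $H$ by
\[
M=\widehat\Sigma-(\E h)I=\Sigma+H,\qquad\Sigma=\Sigma_h\oplus0 .
\]
Let $\gamma=C_0\sqrt{d/n}$, and let $Y=\gamma^{-1}(G^\sT DG/n-(\E h)I)$ be the lower right block of $M/\gamma$. If the constant $C_0$ is large, (F2) gives, for every $Z$ satisfying \eqref{eq:D},
\begin{equation}\label{eq:Y}
\mathbb P(\|Y\|>t/2\mid Z)\le2e^{-td}\qquad(t\ge1).
\end{equation}
The upper left block of $H$ is $O_P(n^{-1/2})$. The off-diagonal block $G^\sT DZ/n$ has squared Frobenius norm $(d/n)(\E[h^2\|z\|^2]+o_P(1))$. Increasing $C_0$, we get $\|H\|\le\gamma$ with high probability.

Let $\widehat V$ be spanned by the $\dim V$ eigenvectors of $M$ whose eigenvalues are largest in absolute value. Let $\Pi$ be the orthogonal projection onto $\widehat V$. By Weyl's inequality,
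\[
K:=(I-\Pi)M/\gamma\qquad\text{satisfies}\qquad\|K\|\le1 .
\]
Finally, $\|x_\mu\|\le2\sqrt d$ for all $\mu$ with high probability. Since $J$ is fixed, these events hold for all runs at once, with a common $C_0$.

\subsection{Proof of supporting lemmas}

\subsubsection{Proof of Lemma \ref{lem:cert}}

We use the notation of Appendix \ref{app:real} with $k=6$, $u=\ip\nu s$ and $Q=u^2-\|v\|^2$. The curve $\nu$ does not depend on $\Phi$ or $N$. At $\phi=\pi/13$ we have $\tau=0$, and so
\[
P(\nu_1)=2\delta^2(\cos3\phi\cos6\phi-\cos4\phi\cos5\phi)=\delta^2(\cos3\phi-\cos\phi)\ne0 .
\]
Thus the trigonometric polynomial $P(\nu_1)$ has finitely many zeros.

Put $\eps'=\eps/80$. Choose a smooth function $\chi(\theta,s,v)$, compactly supported in $\{uP(\nu_1)\ne0\}$, with $\|1-\chi\|\le\eps'$. For $\omega>0$ let
\[
\psi_0=-\frac{\tau\chi}{4\omega^2u^2P(\nu_1)}\,\sin(\omega Q).
\]
The gradient of $Q$ in $(z_1,\dots,z_6)$ is $2u\nu_1$. In $P^*\psi_0$, the terms in which both derivatives fall on the phase sum to $\tau\chi\sin(\omega Q)$. All other terms are uniformly $O(1/\omega)$. Also $\|\tau\sin(\omega Q)\|\to1/2$, since $Q$ has a density and is independent of $\tau$. Fix $\omega$ so large that
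\[
\|\tau\sin(\omega Q)-P^*\psi_0\|\le2\eps',\qquad\|\tau\sin(\omega Q)\|\ge2/5 .
\]

Apply (F3) to the symmetrization of the law of $Q$, and take odd parts. This gives an odd polynomial $\Phi$ with $\|\Phi(Q)-\sin(\omega Q)\|\le\eps'$. Hence $\|\tau\Phi(Q)\|\ge1/3$ and
\[
\|\tau\Phi(Q)-P^*\psi_0\|\le9\eps'\,\|\tau\Phi(Q)\| .
\]
Now choose $N$ as in \eqref{eq:link}. Multiplying both functions by the independent variable $\|\zeta\|^N$ preserves this relative error. The multiplication commutes with $P^*$, which does not involve $\zeta$. Multiply $\|\zeta\|^N\psi_0$ by a smooth radial cutoff in $\zeta$, compactly supported away from $0$, so that the relative error remains at most $10\eps'=\eps/8$. After normalization this is the required $\psi$.\qed

\subsubsection{Proof of Lemma \ref{lem:sep}}

Let $\xi_1,\dots,\xi_{13}$ be the rows of $U'$. The Gaussian adjoint of the directional derivative $\partial_{\xi_l}$ is $\partial_{\xi_l}^*=\ip{\xi_l}x-\partial_{\xi_l}$. Define
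\[
\Psi(x)=\big(\partial_{\xi_3}^*\partial_{\xi_6}^*-\partial_{\xi_4}^*\partial_{\xi_5}^*\big)\big[\psi(U'x)\big].
\]
By the chain rule, $\Psi(x)=\Gamma(U'x,U'U'^\sT)$. Here $\Gamma(z,S)$ is obtained from $P^*\psi$ by replacing each $\partial_l$ with $\sum_{l'}S_{ll'}\partial_{l'}$. It is bounded and Lipschitz for $z\in\R^{13}$ and $S$ near $I$. So for small $\delta_0$, with constants independent of $d$,
\[
\|\Psi\|_\infty\le C,\qquad\|\Psi-f^*\|\le\eps/8+C\delta_0\le\eps/6 .
\]

If $p$ is a polynomial and $P(U'w)=0$, integration by parts gives
\[
\E\big[p(\ip wx)\Psi(x)\big]=P(U'w)\,\E\big[p''(\ip wx)\psi(U'x)\big]=0 .
\]
By (F3) the same orthogonality holds for every ridge function with direction $w$. Hence $\E[f\Psi]=0$, and
\[
\|f-f^*\|\ge\|f-\Psi\|-\eps/6\ge\|\Psi\|-\eps/6\ge1-\eps/3 .
\]
Also $C\,\E|f-f^*|\ge\E[(f^*-f)\Psi]=\E[f^*\Psi]\ge1/2$.\qed

\subsubsection{Proof of Lemma \ref{lem:straight}}

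We first show that no polynomial of degree at most $T$ can cancel the bulk of the spectrum.

\begin{lemma}\label{lem:hankel}
With high probability, for every run, $(\tr K^{t+t'})_{0\le t,t'\le T}\succeq d\,C^{-T}I$.
\end{lemma}

\begin{proof}
Condition on $Z$ satisfying \eqref{eq:D}. Let $\varpi$ be the expected empirical spectral distribution of $Y$, and let $\varpi_0$ be its restriction to $[-1,1]$.

Let $p$ be monic of degree $1\le t\le T$. An entry of $p(Y)$ is a polynomial of degree at most $2t$ in $G$. For distinct columns $i_0,\dots,i_t$ and distinct rows $\mu_1,\dots,\mu_t$, consider
\[
\prod_{l=1}^tG_{\mu_li_{l-1}}G_{\mu_li_l}.
\]
This multilinear monomial has norm one and is orthogonal to every other monomial of degree at most $2t$. Together with $i_0$, it determines both index sequences. Its coefficient in $p(Y)_{i_0i_t}$ is therefore $(n\gamma)^{-t}\prod_lD_{\mu_l\mu_l}$. Bessel's inequality and \eqref{eq:D} give
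\[
\int p^2\,d\varpi=\frac1{d'}\,\E\|p(Y)\|_F^2\ge\frac{(d'-t)^t(c_1n-t)^tc_1^{2t}}{(C_0^2nd)^t}\ge c^t
\]
for a constant $c\in(0,1)$. The bound $c^t$ also holds for $t=0$.

If all roots of $p$ lie in $[-1,1]$, then by \eqref{eq:Y} the integral of $p^2$ outside $[-1,1]$ is at most
\[
\E\big[(2\|Y\|)^{2t}\mathbf 1\{\|Y\|>1\}\big]\le e^{-d}
\]
for large $d$. So $\int p^2d\varpi_0\ge c^t/2$ for such $p$. In particular $\varpi_0$ has more than $T$ points in its support. By (F4), this bound applies to its monic orthogonal polynomials $p_0,\dots,p_T$, and the coefficients of $p_t$ have $\ell^1$ norm at most $2^t$.

For an arbitrary $p=\sum_{t\le T}\alpha_tp_t$, the squared Euclidean norm of its coefficient vector is at most $4^{T+1}\sum_t\alpha_t^2$. On the other hand $\int p^2d\varpi_0\ge\frac12c^T\sum_t\alpha_t^2$. Thus the moment matrix of $\varpi_0$ of order $T$ is at least $C^{-T}I$.

It remains to compare moments. The function $F_t(\lambda)=\lambda^t\mathbf 1\{|\lambda|\le1\}$ has total variation at most $4$. Resampling one column of $G$ changes $Y$ by a matrix of rank at most two. By (F5) and the Efron--Stein inequality, $\operatorname{Var}(\tr F_t(Y))\le32d$. The matrices $K$ and $0\oplus Y$ differ by rank at most $3r$. So, when $\|K\|\le1$, (F5) gives $\tr K^t=\tr F_t(Y)+O(1)$ uniformly in $t$. The matrix in the lemma therefore differs from $d'$ times the moment matrix of $\varpi_0$ by $O_P(T\sqrt d)$. This is negligible, because $C^{-T}=d^{-o(1)}$.
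\end{proof}

We construct $U'=U+E_1+E_2$ in two steps, on the events of Appendix \ref{app:events} and Lemma \ref{lem:hankel}.

\paragraph{Step 1: the leading eigenspaces.}
Fix a basis of each $V_j$. For a basis vector $q\in V_j$,
\[
(I-\Pi_j)q=(I-\Pi_j)(M_j-H_j)\Sigma_j^+q=O(\gamma).
\]
Since $\Pi_j$ commutes with $M_j$, it follows that
\begin{equation}\label{eq:qhat}
\widehat q:=\Pi_jM_jq=M_jq-\gamma K_j(I-\Pi_j)q=\Sigma_jq+H_jq+O(\gamma^2).
\end{equation}
As $\gamma\to0$, these vectors form a basis of $\widehat V_j$ for large $d$.

Form two matrices with one column for each pair $(j,q)$. Let $\Delta$ have columns $U\widehat q-\Sigma_{h_j}q$, and let $\Xi$ have columns $(I-U^\sT U)\widehat q$. By \eqref{eq:qhat},
\[
\|\Delta\|=O_P(n^{-1/2}+\gamma^2)=o_P(\gamma).
\]
The last $d'$ coordinates of a column of $\Xi$ equal $G_j^\sT D_jZ_jq/n+O(\gamma^2)$. Given the $Z_j$, the leading terms form a matrix with i.i.d.\ Gaussian rows. By the law of large numbers, $(n/d)\,\Xi^\sT\Xi$ converges in probability. The limiting entry is zero for runs on different datasets, and otherwise equals
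\[
\E\big[h_j(y)h_{j'}(y)\ip qz\ip{q'}z\big].
\]

The limit is positive definite. Indeed, suppose $\sum_jh_j(y)\ip{q_j}z=0$ almost surely, where the sum is over the runs on one dataset. Since $\E[zz^\sT\mid y]\succ0$, we get $\sum_jh_j(y)q_j=0$ almost surely. Assumption \ref{as:data} then forces every $q_j=0$.

So $\Xi$ has full column rank with high probability, and $\|\Xi^+\|=O_P(1/\gamma)$. Put $E_1=-\Delta\Xi^+$, or $E_1=0$ if all $V_j$ are zero. Then $\|E_1\|=o_P(1)$. Since $\Xi^+$ vanishes on the hidden subspace, $(U+E_1)\widehat q=\Sigma_{h_j}q$. Thus $(U+E_1)\widehat V_j\subseteq V_j$ for every $j$.

\paragraph{Step 2: the bulk.}
Condition on the data, which fixes $E_1$. We may assume $\|E_1\|\le1$. Keep one initial weight from each pair. Rescaling does not affect $\cK_j$, so we may treat these weights as independent standard Gaussian vectors $w_i$. Let $W$ have these columns, and let $j(i)$ be the run of $w_i$.

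Let $R$ have the columns $K_{j(i)}^tw_i$ for $0\le t\le T$. For $t\ge1$ we have $M_j^t=\Pi_jM_j^t+\gamma^tK_j^t$. Also, $M_j$ and $\widehat\Sigma_j$ differ by a multiple of $I$. Therefore
\begin{equation}\label{eq:split}
\cK_j\subseteq\widehat V_j+\range R .
\end{equation}

Let $\Pi_\perp$ be the projection onto the orthogonal complement of $\sum_j\widehat V_j$, and put $R_\perp=\Pi_\perp R$. The matrix $R_\perp^\sT R_\perp$ consists of $J^2(T+1)^2$ blocks. Each is a submatrix of $W^\sT AW$ for some $A=K_j^t\Pi_\perp K_{j'}^{t'}$, with $\|A\|\le1$. By (F2), its deviation from its mean has expected norm $O(\sqrt{dm})$. The mean is zero if $j\ne j'$. If $j=j'$, it is $(\tr K_j^{t+t'}+O(1))I$, because $I-\Pi_\perp$ has rank at most $Jr$. By Lemma \ref{lem:hankel},
\[
\lambda_{\min}(R_\perp^\sT R_\perp)\ge d\,C^{-T}-O_P(T^2\sqrt{dm})\ge d^{1-o(1)}
\]
with high probability.

Each column of $(U+E_1)R$ has conditional mean square at most $4r$. Hence
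\[
E_2:=-(U+E_1)RR_\perp^+\qquad\text{satisfies}\qquad\|E_2\|^2=O_P\big(mT\,d^{-1+o(1)}\big)=o_P(1).
\]
The matrix $R_\perp^+$ vanishes on every $\widehat V_j$, and $R_\perp^+R=I$. So $U'=U+E_1+E_2$ maps $\widehat V_j$ into $V_j$ and annihilates $\range R$. The lemma follows from \eqref{eq:split}.\qed

\subsubsection{Proof of Lemma \ref{lem:lin}}

Define $\bar w_i^{(t)}$ by \eqref{eq:gd}, from the same initialization, with the gradient replaced by $a_i^{(0)}\widehat\Sigma_j\bar w_i^{(t-1)}$. Then $\bar w_i:=\bar w_i^{(T)}$ lies in $\cK_j$.

Work on the events of Appendix \ref{app:events}. Suppose all weights of a run have norm at most $S\le d^{-3/2}$. Every pre-activation on the data is then at most $2S\sqrt d$ in absolute value. Since $\sum_ia_i^{(0)}=0$, $\sigma'(0)=0$ and $m\le d$, the output is at most $CmS^2d\le CS\sqrt d$ in absolute value. Now use $|\sigma'(t)-t|\le Ct^2$, $|\partial_t\ell_j(t,y)-h_j(y)|\le C|t|$ and $\frac1n\sum_\mu|h_j(y_\mu)|\le C$. They give
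\begin{equation}\label{eq:taylor}
\big\|\nabla_{w_i}\widehat L_j-a_i^{(0)}\widehat\Sigma_jw_i\big\|\le CS^2d^{3/2}.
\end{equation}

Let $\rho=C_1(1+|1-\eta\beta|+\eta)$, where the constant $C_1$ exceeds $1+\max_j\|\widehat\Sigma_j\|$. Then $\rho^T=d^{o(1)}\Lambda$, and \eqref{eq:small} gives $\rho^T\eps_0d^{3/2}=o(1)$. By induction with \eqref{eq:taylor}, for $t<T$,
\[
\|w_i^{(t)}\|,\ \|\bar w_i^{(t)}\|\le\rho^t\eps_0,\qquad
\|w_i^{(t)}-\bar w_i^{(t)}\|\le Ct\,d^{3/2}\rho^{2t}\eps_0^2 .
\]
The last step obeys the same bounds with an extra factor $1/\eps_0$. So both final weights have norm at most $\rho^T$, and they differ by at most $CTd^{3/2}\rho^{2T}\eps_0$.

Since $|\sigma'(t)|\le C(1+t^2)$ and $|b_i|\le3$, each neuron's output changes in $L^2$ by at most $C\rho^{2T}$ times this difference. By \eqref{eq:small}, the network changes by at most
\[
CBT\,d^{3/2}\rho^{4T}\eps_0\le d^{-1/10+o(1)} .
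\]
This proves the lemma.\qed

\section{Technical background}\label{app:facts}

\begin{enumerate}
\item[(F1)] \emph{Fej\'er--Riesz theorem} \cite[Section 1.2]{Sz}. Every non-negative trigonometric polynomial in $\phi$ equals $|F(e^{i\phi})|^2$ for some complex polynomial $F$.

\item[(F2)] Let $A$ be a fixed square matrix, and let $W$ be a standard Gaussian matrix with $q$ columns. For $t\ge0$, with probability at least $1-2e^{-t}$,
\[
\|W^\sT AW-(\tr A)I_q\|\le C\big(\|A\|_F\sqrt{q+t}+\|A\|(q+t)\big).
\]
This follows from the Hanson--Wright inequality \cite{RV} applied to $\xi^\sT W^\sT AW\xi'$, and a union bound over $\xi,\xi'$ in a $1/4$-net of the unit sphere.

\item[(F3)] If a probability measure $\varpi$ on $\R$ satisfies $\int e^{c|t|}d\varpi(t)<\infty$ for some $c>0$, then polynomials are dense in $L^2(\varpi)$.

\item[(F4)] Let a finite measure on $[-1,1]$ have more than $T$ points in its support. Its monic orthogonal polynomials of degree at most $T$ exist and have all their roots in $[-1,1]$ \cite[Section 3.3]{Sz}.

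\item[(F5)] Let $A,A'$ be symmetric matrices whose difference has rank at most $q$. If $F:\R\to\R$ has total variation $V$, then $|\tr F(A)-\tr F(A')|\le qV$. For $q=1$ this is eigenvalue interlacing, and the general case follows by iteration.
\end{enumerate}

\end{document}
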